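# Uniform Asymptotic Normality of the Kernel Conditional Distribution Estimate for Quasi-associated Data without a Joint Small Ball Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the kernel estimate of the conditional distribution function of a scalar response given a Hilbert-valued covariate. The observations are stationary and quasi-associated, with exponentially decaying covariances. No condition is put on joint small ball probabilities, so the local observations may come in clusters. We assume that the response and the distance to the conditioning point have Hölder continuous distribution functions, that the small ball probability $\phi$ is polynomially small in $n$, and that the response is unsmoothed, or lightly smoothed with bounded conditional densities. If $n\phi/\log^3 n\to\infty$, then the whole centred and normalized curve is asymptotically Gaussian, uniformly over all bands. This condition is exact: for the uniform kernel, every bandwidth sequence with $n\phi\to\infty$ that violates it admits a counterexample. When the variance is of at least the order found under independence, the exact condition becomes $n\phi/\log^2 n\to\infty$. We also obtain a Brownian bridge limit when clusters are negligible, and bootstrap confidence bands.

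**Keywords:** Conditional distribution function; quasi-associated data; small ball probabilities; clusters; Gaussian approximation; confidence bands.

## 1. Introduction

The double kernel estimate of a conditional distribution function given a functional covariate goes back to Ferraty, Laksaci and Vieu (2006). Ezzahrioui and Ould-Saïd (2008) obtained its asymptotic normality under mixing. Limit theorems for whole conditional empirical processes were proved by Stute (1986) for independent data, and by Souddi, Madani and Bouzebda (2021) for functional ergodic data.

Quasi-association (Bulinski and Suquet, 2001) covers associated, negatively associated and Gaussian sequences. In this framework, Douge (2018) and Bouzebda, Laksaci and Mohammedi (2022) give pointwise central limit theorems for functional regression. Daoudi and Mechab (2019) state one for the conditional distribution function at a fixed argument, under exponential decay of the covariances. Like Douge, they assume the joint small ball condition
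$$\sup_{i\ne j}\mathbb P\big(d(x,X_i)\le h,\ d(x,X_j)\le h\big)=O\big(\phi_x(h)^2\big),\qquad \phi_x(h)=\mathbb P(d(x,X)\le h).\tag{1}$$
This condition makes the local observations behave as if they were independent. It excludes repeated records, and it already fails for an infinite-dimensional Gaussian autoregression (see Section 3).

We improve Theorem 4.1 of Daoudi and Mechab (2019) by removing (1) and by treating all arguments of the distribution function at once. We assume Hölder continuous marginals, a polynomially small ball probability $\phi$, and at most light smoothing of the response. Under exponential decay, we prove a Gaussian approximation with an explicit rate as soon as $n\phi/\log^3n\to\infty$. The covariances need not converge, the process need not be tight, and no lower bound on the variance is assumed. We then show that this bandwidth condition cannot be weakened. Stretched exponential decay is covered as well. Polynomial decay, which Douge allows under (1), is not.

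Several tools come from earlier work. Treating rare visits as clusters inside Bernstein–Doob blocks follows Drees and Rootzén (2010), who work under absolute regularity; see Doukhan and Gómez (2015) for results without mixing. The multiplier block bootstrap is that of Drees (2015). The smooth maximum is used as in Chatterjee (2005) and Chernozhukov, Chetverikov and Kato (2013). Our Lindeberg condition is similar in spirit to that of Janson (2021) for $m$-dependent arrays.

Bounds in high-dimensional central limit theorems grow with the dimension (see Chernozhukov, Chetverikov, Kato and Koike, 2026, for recent ones), and an exact threshold leaves no room for such a loss. The two steps that give the threshold are an automatic lower bound on the variance (Lemma 4.2) and a dimension-free Gaussian approximation based on monotonicity (Lemma 4.3).

**Definition 1.1.** *A square integrable sequence $(Z_i)$ in $\mathbb R^m$ is quasi-associated if*
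$$\big|\mathrm{Cov}\big(f(Z_i,i\in I),g(Z_j,j\in I')\big)\big|\le \mathrm{Lip}(f)\,\mathrm{Lip}(g)\sum_{i\in I}\sum_{j\in I'}\lambda_{i,j},\qquad \lambda_{i,j}=\sum_{k,l}|\mathrm{Cov}(Z_i^k,Z_j^l)|,$$
*for all finite disjoint sets $I,I'$ and all bounded functions $f,g$ that are Lipschitz for the $\ell^1$ norm. A sequence in a separable Hilbert space is quasi-associated if, in a given orthonormal basis, its first $m$ coordinates are quasi-associated for every $m$. The sum defining $\lambda_{i,j}$ then runs over all coordinates.*

Sections 2 and 3 contain the model and the hypotheses. The main results are in Section 4, and Section 5 applies them to confidence bands. Section 6 contains the remaining proofs, and Section 7 concludes.

## 2. The model

Let $Z_i=(X_i,Y_i)$ be a strictly stationary sequence in $\mathcal H\times\mathbb R$, where $\mathcal H$ is a separable Hilbert space. Fix $x\in\mathcal H$ and a semi-metric $d$ such that $u\mapsto d(x,u)$ is Lipschitz. The norm and the projection semi-metrics, including the single index one, are examples.

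Write $F^u$ for the conditional distribution function of $Y_1$ given $X_1=u$, and put $D_i=d(x,X_i)$. The estimate of $F^x$ is
$$\widehat F^x(y)=\frac1{W_n}\sum_{i=1}^nK_iH_i(y),\qquad K_i=K\Big(\frac{D_i}{h_K}\Big),\quad H_i(y)=H\Big(\frac{y-Y_i}{h_H}\Big),\quad W_n=\sum_{i=1}^nK_i,\tag{2}$$
with $0/0=0$. Here $H$ is any distribution function. We allow $h_H=0$, which means $H_i(y)=\mathbf 1_{Y_i\le y}$.

## 3. Notations and hypotheses

The letters $c,C$ denote positive constants that do not depend on $n$, and inequalities are asserted for large $n$. We write $\|\cdot\|$ for the supremum norm and $\|\cdot\|_2$ for the norm of $L^2(\mathbb P)$. With $\gamma$ as in (A4) below, put
$$\phi=\phi_x(h_K),\qquad N=n\phi,\qquad \ell=\lceil(\log n)^{1/\gamma}\rceil .$$

**(A1)** The distribution functions of $D_1$ and $Y_1$ are Hölder continuous with some exponent $\theta>0$.

**(A2)** $K:[0,\infty)\to[0,1]$ is nonincreasing, vanishes on $(1,\infty)$, and satisfies $\mathbb EK_1\ge c\phi$.

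**(A3)** $N\to\infty$, and $\phi\le n^{-\kappa}$ for some $\kappa>0$.

**(A4)** $(Z_i)$ is quasi-associated, and $\lambda_{i,j}\le C\exp(-\alpha|i-j|^\gamma)$ for $i\ne j$, where $\alpha>0$ and $0<\gamma\le1$.

**(A5)** Either $h_H=0$, or the following three conditions hold: $\ell h_H\to0$; $\int|t|\,dH(t)<\infty$; the functions $F^u$ with $d(x,u)\le h_K$ have densities bounded by $C$.

We centre the estimate at the continuous distribution function $F_n(y)=\mathbb E[K_1H_1(y)]/\mathbb EK_1$. Set
$$\xi_i=K_i(H_i-F_n),\qquad S_n=\sum_{i=1}^n\xi_i=W_n(\widehat F^x-F_n),\qquad \sigma_n^2=\sup_y\mathrm{Var}\,S_n(y).$$
Since $(a-b)^2\le a+b$ for $a,b\in[0,1]$,
$$\mathbb E\big(\xi_1(y)-\xi_1(y')\big)^2\le2\phi\,|F_n(y)-F_n(y')|.\tag{3}$$
Let $G_n$ be a centred Gaussian process with the covariance of $S_n/\sigma_n$. By (3), it can be taken to be a continuous function of $F_n(y)$.

For a set $B$ of indices, let $T_B=\#\{i\in B:D_i\le h_K\}$. With $T=T_{\{1,\dots,\ell\}}$, define
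$$\Lambda_n(\varepsilon)=\frac n{\ell\sigma_n^2}\,\mathbb E\big[T^2\mathbf 1_{T>\varepsilon\sigma_n}\big],\qquad \psi_s=\mathbb P(D_1\le h_K,\ D_{1+s}\le h_K).$$

A *band functional* is a map
$$\Psi(z)=\sup_y\max\{a(y)-z(y),\ z(y)-b(y)\},$$
where $a,b$ are arbitrary extended real functions such that $\Psi(0)$ is finite. Examples are $z(y_0)$ and $\|z-z_0\|$. For right-continuous $z$, the supremum can be restricted to a countable set depending only on $a$ and $b$.

The *band distance* between the laws of two bounded processes is
$$\rho(U,V)=\sup_{\Psi,g}\big|\mathbb Eg(\Psi(U))-\mathbb Eg(\Psi(V))\big|,$$
where $g:\mathbb R\to[0,1]$ is 1-Lipschitz. Thus, for all boundaries $a,b$ and all $t>0$,
$$\mathbb P(a\le U\le b)\le\mathbb P(a-t\le V\le b+t)+\rho(U,V)/t.$$
Band functionals are 1-Lipschitz, and their class is invariant under translations of $z$. Hence
$$\rho(U,V)\le\mathbb E\min(1,\|U-V\|),\qquad\rho(U+U',V+V')\le\rho(U,V)+\rho(U',V'),\tag{4}$$
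where the second inequality is for sums of independent terms.

### Comments on the hypotheses

We refer to the hypotheses of Daoudi and Mechab (2019) as (H1)–(H7). Their (H6) is (A4) with $\gamma=1$, and their (H4) implies (A2) after normalizing $K$. Theorem 4.1 uses neither the limit $\beta(x,s)=\lim_{h\to0}\phi_x(sh)/\phi_x(h)$ of (H1), nor the differentiability conditions (H2) and (H3), nor (H7), which is (1).

Hypotheses (A1), (A3) and (A5) are not in their list. The first holds for bounded densities. It lets us handle kernels that jump at 1, as those of (H4) do. The bound in (A3) says that the ball contains on average at most $n^{1-\kappa}$ observations. Hypothesis (A5) serves only to bound $\sigma_n$ from below.

To see that (1) is restrictive, let $X_i=aX_{i-1}+\epsilon_i$, with $0<a<1$, be a centred stationary Gaussian autoregression whose covariance has infinite rank. Take $x=0$ and the norm distance, and let $g_k$ be the standardized Karhunen–Loève coordinates of $X_1$. All terms of the Mehler expansion of $\psi_1$ are nonnegative, so
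$$\frac{\psi_1}{\phi^2}\ge\frac{a^2}2\sum_k\big(\mathbb E[g_k^2-1\mid D_1\le h_K]\big)^2 .$$
Every term of this series tends to 1 as $h_K\to0$. Therefore $\psi_1/\phi^2\to\infty$.

## 4. Main results: asymptotic normality

**Theorem 4.1.** *Assume (A1)–(A4).*

*(i) If (A5) holds, then*
$$\sigma_n^2\ge cN/\ell.\tag{5}$$

*(ii) If (5) holds, then for all $\varepsilon\ge1/n$,*
$$\rho_n:=\rho\Big(\frac{W_n}{\sigma_n}\big(\widehat F^x-F_n\big),\,G_n\Big)\le C\Big(\varepsilon^{1/4}+\frac{\Lambda_n(\varepsilon)}\varepsilon+\phi^{1/33}\Big).\tag{6}$$

*(iii) Under (A5),*
$$\rho_n\le C\big((\ell^3/N)^{1/8}+\phi^{1/33}\big).$$
*If $\sigma_n^2\ge cN$, the same bound holds with $\ell^2$ in place of $\ell^3$, and (A5) is not needed.*

Under (5), it follows that $\rho_n\to0$ whenever
$$\Lambda_n(\varepsilon)\to0\quad\text{for every }\varepsilon>0.\tag{7}$$
Since $T\le\ell$, this is the case if $N/\ell^3\to\infty$. By (4), centring at $F^x$ instead of $F_n$ adds at most the bias term $N\|F_n-F^x\|/\sigma_n$ to the bounds.

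Both bandwidth conditions that come from (iii) are exact.

**Theorem 4.2.** *Let $\dim\mathcal H\ge3$ and $x=0$, and let $d$ be the distance between third coordinates. Take $K=\mathbf 1_{[0,1]}$, $h_H=0$ and $0<\gamma\le1$. Let $\phi_x$ be any Hölder continuous distribution function of a law on $[0,1]$, and let $h_K$ be any sequence satisfying (A3).*

*(i) If $\liminf N/\ell^3<\infty$, there is a stationary sequence with small ball function $\phi_x$ that satisfies (A1)–(A5) and $F_n=F^x$, and for which $S_n(1/2)/\sigma_n$ has a non-normal limit along a subsequence. In particular $\rho_n\not\to0$.*

*(ii) If $\liminf N/\ell^2<\infty$, there is such a sequence that also satisfies $\sigma_n^2\ge N/4$ for all $n$.*

When clusters are negligible, no logarithm is needed. The condition on $\psi_s$ below is much weaker than (1).

**Corollary 4.1.** *Assume (A1)–(A4) and $\sup_{s\ge1}\psi_s=o(\phi/\ell)$. Assume also that $h_H\to0$, that $F^x$ is continuous, and that $\sup_{d(x,u)\le h_K}\|F^u-F^x\|\to0$. Then, with $\mathbb B$ a standard Brownian bridge,*
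$$\frac{\sqrt n\,\mathbb EK_1}{\sqrt{\mathbb EK_1^2}}\big(\widehat F^x-F_n\big)\xrightarrow{\mathcal D}\mathbb B\circ F^x\quad\text{in }\ell^\infty(\mathbb R).$$

If $\mathbb EK_1^j/\phi\to C_j$ for $j=1,2$, as under (H1) and (H4), the limit variance at the rate $\sqrt N$ is $C_2C_1^{-2}F^x(y)(1-F^x(y))$. The variance printed by Daoudi and Mechab (2019) has an extra factor $\int H'^2$, which must be deleted. Indeed, replacing $(H(\cdot),h_H)$ by $(H(a\,\cdot),ah_H)$ multiplies that factor by $a$ and leaves the estimate unchanged.

**Proof of Theorem 4.1.** Let $p=p_n$ be integers such that
$$p\le\phi^{-1/3},\qquad\log p/\log\log n\to\infty.\tag{8}$$
Put $q=\lceil p^{1/4}\rceil$ and $k=\lfloor n/p\rfloor$. Cut $\{1,\dots,n\}$ into consecutive intervals $I_1,\dots,I_k$ of length $p$ and a remainder $I_{k+1}$. For $j\le k$, let $B_j$ consist of the first $p-q$ elements of $I_j$, and $B_j'$ of the last $q$. With $\eta_B=\sum_{i\in B}\xi_i$,
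$$S_n=\sum_{j\le k}\eta_{B_j}+\sum_{j\le k}\eta_{B_j'}+\eta_{I_{k+1}}.$$

Let $J=n^4$, and choose $-\infty=y_0<\dots<y_J=\infty$ with $F_n(y_l)=l/J$. For a function $f$ of $y$, let $Lf$ be the function on $[0,1]$ that equals $f(y_l)$ at $l/J$ and is linear in between. We identify a function $z$ on $[0,1]$ with $z\circ F_n$. A band functional of $z\circ F_n$ is a band functional of $z$. Inequality (3) also holds for $L\xi_1$, with the same proof.

Let $\mathcal C$ be the space of such piecewise linear functions that vanish at 0 and 1. For $z\in\mathcal C$, let $m(z)$ be the least $m\ge0$ such that $z(t)+mt$ is nondecreasing. Note that $L\eta_B\in\mathcal C$ and $m(L\eta_B)\le T_B$.

Throughout, $e_1,e_2,\dots$ are independent standard normal variables, independent of everything else. The proof rests on the following lemmas.

**Lemma 4.1.** *Assume (A1)–(A4) and (8). On an enlarged probability space there are independent copies $\eta_1^*,\dots,\eta_k^*$ of $\eta_{B_1}$ with the following properties. First,*
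$$\sup_y\Big\|S_n(y)-\sum_{j\le k}\eta_j^*(y)\Big\|_2\le C\sqrt N\,p^{-1/4}.\tag{9}$$
*Next, if $\omega_j=1$ for all $j$, or if $\omega_j=e_j$ for all $j$, then*
$$\Big\|\sum_{j\le k+1}\omega_j\eta_{I_j}-\sum_{j\le k}\omega_jL\eta_j^*\Big\|\le2\max_{j\le k}|\omega_j|\,\|L\eta_j^*\|+R,\qquad\mathbb ER\le C\sqrt{N\log n}\;p^{-1/4}.\tag{10}$$
*Moreover, $\mathrm{Var}\,W_n\le Cs_n^2$, where $s_n^2=k\,\mathbb ET_{I_1}^2$. Finally, there is a constant $r\ge1$ such that, for all intervals $B$ of length at most $p$ and all $\varepsilon\ge0$,*
$$k\,\mathbb E\big[T_B^2\mathbf 1_{T_B>r\varepsilon\sigma_n}\big]\le2r^2\sigma_n^2\Lambda_n(\varepsilon)+n^{-4}.\tag{11}$$

**Lemma 4.2.** *Under (A1)–(A5) and (8), $k\sup_y\mathbb E\eta_{B_1}(y)^2\ge cN/\ell$.*

For a finite measure $\nu$ with bounded support in $\mathcal C$, let $\mathcal N=\sum_i\delta_{z_i}$ be a Poisson process with intensity $\nu$. Put $\Pi_\nu=\sum_iz_i-\int z\,d\nu$. Let $G_\nu$ be centred Gaussian with covariance $\int z(s)z(t)\,d\nu$. Conditionally on $\mathcal N$, the process $G_{\mathcal N}$ can be realized as $\sum_ie_iz_i$.

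**Lemma 4.3.** *Suppose that $\sup_t\int z(t)^2d\nu\le2$. Let $0<\delta\le1$ and $\Lambda=\int_{m>\delta}m^2d\nu$. Then, with an absolute constant $C$,*
$$\rho(\Pi_\nu,G_\nu)+\mathbb E\rho(G_{\mathcal N},G_\nu)+\mathbb E\max_i(1+|e_i|)\|z_i\|\le C(\delta^{1/4}+\Lambda/\delta).$$
*The second term refers to the conditional law given $\mathcal N$.*

Part (i) of the theorem follows from Lemma 4.2 and (9), because $p$ exceeds every power of $\ell$.

For (ii), note that under (5) the bounds in (9) and on $\mathbb ER$ are at most $\sigma_np^{-1/5}$. Put $z_j^*=L\eta_j^*/\sigma_n$, and let $\nu$ be $k$ times the law of $z_1^*$, restricted to $\mathcal C\setminus\{0\}$. Then $\int z\,d\nu=0$. By (9), the covariances of $G_\nu$ and $G_n$ differ by at most $3p^{-1/5}$ on the grid. By convexity, $\sup_t\int z(t)^2d\nu\le2$.

Inequality (3) and Lemma 6.2 show that replacing $G_\nu$ and $G_n$ by step functions on the grid costs at most $C\sqrt{\log n}/(n\sigma_n)$ in mean supremum norm. Lemma 6.3 then gives
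$$\rho(G_\nu,G_n)\le Cp^{-1/10}\sqrt{\log n}\le p^{-1/11}.$$

The number of nonzero $z_j^*$ is binomial, with success probability at most $p\phi\le p^{-2}$. The total variation distance between a binomial law and the Poisson law with the same mean is at most the success probability (Barbour and Hall, 1984). We may therefore assume that the nonzero $z_j^*$ are the points of $\mathcal N$, outside an event of probability at most $p^{-2}$. By (4) and (10),
$$\rho(S_n/\sigma_n,\Pi_\nu)\le2\,\mathbb E\max_i\|z_i\|+2p^{-1/5}.$$

If $r\varepsilon>1$, then (6) is trivial. Otherwise apply Lemma 4.3 with $\delta=r\varepsilon$, and bound $\Lambda$ by (11). For $\varepsilon\ge1/n$ this gives
$$\rho(S_n/\sigma_n,G_\nu)+\rho(G_\nu,G_n)\le C\big(\varepsilon^{1/4}+\Lambda_n(\varepsilon)/\varepsilon+p^{-1/11}\big).\tag{12}$$
The choice $p=\lfloor\phi^{-1/3}\rfloor$ satisfies (8) by (A3), and proves (6).

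For (iii), take $\varepsilon=\ell/\sigma_n$. Then $\varepsilon\ge1/n$, and $\Lambda_n(\varepsilon)=0$ because $T\le\ell$. ∎

The last lemma shows that, under (5) and (7), $W_n$ may be replaced by $n\mathbb EK_1$ in the statement $\rho_n\to0$.

**Lemma 4.4.** *Under (A1)–(A4), (5), (7) and (8), we have $W_n/\mathbb EW_n-1=O_{\mathbb P}(s_n/N)=o_{\mathbb P}(1)$ and $s_n\|S_n\|/N=o_{\mathbb P}(\sigma_n)$.*

## 5. Application to confidence bands

Without (1), the covariance of $G_n$ depends on the unknown law of the clusters. It can be reproduced from the data. Choose deterministic $p$ as in (8). The choice $p=\lfloor\exp\sqrt{\log n}\rfloor$ always qualifies. Put
$$\widehat S_n(y)=\sum_{j=1}^{k+1}e_j\sum_{i\in I_j}K_i\big(H_i(y)-\widehat F^x(y)\big).$$
For a level $\vartheta\in(0,1)$, let $\widehat c$ be the conditional $\vartheta$-quantile of $\|\widehat S_n\|$ given the data. The band $\widehat F^x\pm(1+\delta)\widehat c/W_n$ contains $F_n$ with probability
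$$P_n(\delta)=\mathbb P\big(\|S_n\|\le(1+\delta)\widehat c\,\big).$$

**Theorem 5.1.** *Assume (A1)–(A4), (5) and (7); it suffices to assume (A1)–(A5) and $N/\ell^3\to\infty$. Then the band distance between the conditional law of $\widehat S_n/\sigma_n$ and the law of $S_n/\sigma_n$ tends to 0 in probability. For every $0<\delta<1$,*
$$\limsup_n P_n(-\delta)\le\vartheta\le\liminf_n P_n(\delta).$$
*If in addition $\Lambda_n(0)=O(1)$, then $P_n(0)\to\vartheta$.*

The same coverage statements hold for $F^x$ when $N\|F_n-F^x\|=o(\sigma_n)$.

## 6. Auxiliary results and proofs

**Lemma 6.1** (Douge, 2010; Douge, 2018, Lemma 3.1). *For a quasi-associated sequence in a Hilbert space, the inequality of Definition 1.1 holds for bounded functions $f,g$ that are Lipschitz for the sum of the Hilbert norms of their arguments.*

**Lemma 6.2.** *Let $G$ be a continuous centred Gaussian process on $[0,1]$ with $\mathbb E(G(t)-G(s))^2\le|A(t)-A(s)|$, where $A$ is continuous and nondecreasing. Cut $[0,1]$ into $P$ intervals, on each of which $A$ increases by at most $v$. Then the largest oscillation of $G$ on these intervals has mean at most $C\sqrt{v\log(2P)}$.*

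*Proof.* The Sudakov–Fernique comparison with Brownian motion at time $A(t)$ bounds the mean of each oscillation by $C\sqrt v$. The Borell–TIS inequality and a union bound finish the proof. Both inequalities are in Adler and Taylor (2007, Chapter 2). ∎

**Lemma 6.3.** *Let $\Psi$ be a band functional on $\mathbb R^P$, let $g$ be 1-Lipschitz, and let $\beta>0$. There are a smooth function $f$ and probability vectors $\pi(w)$, $w\in\mathbb R^P$, such that*
$$|f-g\circ\Psi|\le\frac{C\log(2P)}\beta,\qquad\sum_{l,l'}|\partial_{ll'}f|\le C\beta,$$
$$\sup_{0\le s\le1}\big|D^3f(w+sz)[z,z,z]\big|\le C\beta^2e^{2\beta\|z\|}\sum_l\pi_l(w)|z_l|^3 .$$
*Two centred Gaussian vectors in $\mathbb R^P$ whose covariances differ entrywise by at most $\Delta$ are at band distance at most $C\sqrt{\Delta\log(2P)}$.*

*Proof.* This is the smooth maximum argument of Chatterjee (2005). Take $f=g_\beta\circ\Psi_\beta$, where
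$$\Psi_\beta(w)=\beta^{-1}\log\sum_l\big(e^{\beta(a_l-w_l)}+e^{\beta(w_l-b_l)}\big),$$
and $g_\beta$ is $g$ mollified at scale $1/\beta$. Then $|\Psi_\beta-\Psi|\le\log(2P)/\beta$, and $|g_\beta^{(j)}|\le C\beta^{j-1}$ for $j=1,2,3$.

Normalize the $2P$ exponentials to a probability, and let $\pi_l(w)$ be the total weight of the two terms with index $l$. The $j$-th derivative of $\Psi_\beta$ along $z$ is $\beta^{j-1}$ times the $j$-th cumulant of $\mp z_l$ under this probability. Moving $w$ by $sz$ multiplies each weight by at most $e^{2\beta\|z\|}$. The chain rule and Hölder's inequality give the derivative bounds.

For the last claim, Gaussian interpolation bounds the difference of the two means of $f$ by $C\beta\Delta$. Optimize in $\beta$. ∎

Write $Q_B=\sum_{i\in B}K_iH_i$ and $M_B=Q_B(y_J)=\sum_{i\in B}K_i$. Then $\eta_B=Q_B-M_BF_n$ and $\|\eta_B\|\le M_B\le T_B$. We cut an interval of indices into consecutive *windows* of length $\ell$, the last possibly shorter. A window is *occupied* if it contains an $i$ with $D_i\le h_K$.

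The next lemma combines the usual regularization of indicators with a block coupling in the manner of Berbee (1979). The coupling is possible because a sparse block takes few values once it is discretized.

**Lemma 6.4.** *Assume (A1)–(A4) and (8).*

*(i) There is a constant integer $r$ such that an interval of length at most $p$ has more than $r$ occupied windows with probability at most $n^{-6}$. Also, $\psi_s\le\phi^2+n^{-6}$ for $r\ell\le s\le p$.*

*(ii) Let $E_1,E_2,\ldots\subset\{1,\dots,n\}$ be intervals of length at most $p$, at mutual distance at least $q$. On an enlarged space there are independent blocks $(Z_i^*)_{i\in E_j}$, each with the law of $(Z_i)_{i\in E_j}$, such that*
$$\mathbb P\Big(\max_{j,l}|Q_{E_j}(y_l)-Q^*_{E_j}(y_l)|>n^{-3}\Big)\le n^{-4}.$$

*Proof.* Partition $[0,h_K]$ into at most $n^5+1$ intervals on which $\lfloor n^5K(\cdot/h_K)\rfloor$ is constant. Each $\lfloor n^5H_i(y_l)\rfloor$ is a nonincreasing function of $Y_i$. So $\mathbb R$ can be partitioned into at most $n^9+1$ intervals on which all these functions are constant.

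Let $\zeta(s,v)$ be the product cell containing $(s,v)$ if $s\le h_K$, and let $\zeta(s,v)=0$ otherwise. There are at most $n^{15}$ labels. If two blocks have the same labels $\zeta_i=\zeta(D_i,Y_i)$, their values of $Q(y_l)$ differ by at most $2pn^{-5}\le n^{-3}$.

Let $\tau=n^{-20/\theta}$. Add independent uniform noise on $[0,\tau]$ to every $D_i$ and every $Y_i$, and call the resulting labels $\widetilde\zeta_i$. By (A1), $\widetilde\zeta_i=\zeta_i$ for all $i\le n$, outside an event of probability at most $Cn\cdot n^9\tau^\theta=Cn^{-10}$. Moreover, $\widetilde\zeta_i\ne0$ implies $D_i\le h_K$.

Let $f,g$ be $[0,1]$-valued functions of the noisy labels on disjoint sets $I,I'\subset\{1,\dots,n\}$. After averaging over the noise, they are $\tau^{-1}$-Lipschitz in each $D_i$ and each $Y_i$. This averaging does not change their covariance. By Lemma 6.1 and (A4),
$$|\mathrm{Cov}(f,g)|\le n^C\exp\big(-\alpha\,\mathrm{dist}(I,I')^\gamma\big).\tag{13}$$

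(i) Since $p\phi\le n^{-2\kappa/3}$, we can fix an integer $r_0\ge2$ with $(p\phi)^{r_0}\le n^{-7}$. Then fix an integer $r_1$ such that the bound in (13) is at most $n^{-r_0-8}$ at distance $r_1\ell$.

Take $r_0$ indices with spacings at least $r_1\ell$. Repeated use of (13) shows that their noisy labels are all nonzero with probability at most $\phi^{r_0}+r_0n^{-r_0-8}$. If more than $r=r_0(r_1+1)$ windows are occupied, there is such a family of indices with nonzero true labels. By a union bound, this has probability at most
$$p^{r_0}\big(\phi^{r_0}+r_0n^{-r_0-8}\big)+Cn^{-10}\le n^{-6}.$$
The bound on $\psi_s$ follows in the same way with two indices.

(ii) Let $\mathbf w_j$ be the word $(\widetilde\zeta_i)_{i\in E_j}$, and let $\mathcal W$ be the set of words of this length with at most $r\ell$ nonzero letters. Then $|\mathcal W|\le(1+pn^{15})^{r\ell}\le n^{16r\ell}$. By (i), $\mathbb P(\mathbf w_j\notin\mathcal W)\le n^{-6}$.

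Let $\mathcal A$ be a set of values of $(\mathbf w_{<j},\mathbf w_j)$, with sections $\mathcal A_w$. Its probabilities under the joint law and under the product of the two marginals differ by
$$\Big|\sum_w\mathrm{Cov}\big(\mathbf 1_{\mathbf w_{<j}\in\mathcal A_w},\mathbf 1_{\mathbf w_j=w}\big)\Big|\le n^{16r\ell+C}e^{-\alpha q^\gamma}+n^{-6}\le2n^{-6},$$
since $q$ exceeds every power of $\log n$.

Sum over $j$ and remove the noise. The joint law of the true words is then within $2n^{-5}+Cn^{-10}\le n^{-4}$ of the product of its marginals, in total variation. Take a maximal coupling with independent words. Finally, draw the starred blocks independently from their conditional laws given these words. ∎

### 6.1 Proof of Lemma 4.1

Consider a family as in Lemma 6.4(ii), and abbreviate the subscript $E_j$ to $j$. We claim that
$$\sup_y\Big\|\sum_j(\eta_j-\eta_j^*)(y)\Big\|_2+\Big\|\sum_j(M_j-M_j^*)\Big\|_2\le\frac Cn,\tag{14}$$
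$$\Big\|\sum_j\omega_j(\eta_j-L\eta_j^*)\Big\|\le2\max_j|\omega_j|\,\|L\eta_j^*\|+R',\qquad\mathbb ER'\le\frac Cn.\tag{15}$$

At grid points, the sums in (14) are at most $2n^{-2}$ in absolute value when the coupling succeeds, and at most $2n$ otherwise. By (3), moving $y$ to a neighbouring grid point costs at most $Cn/\sqrt J=C/n$ in $L^2$. This proves (14).

In (15), failure of the coupling contributes at most $2n\cdot n^{-4}$ to $\mathbb ER'$. Let $\Delta_l$ denote the increment from $y_{l-1}$ to $y_l$. On this interval, monotonicity gives $|\eta_j-L\eta_j|=|Q_j-LQ_j|\le\Delta_lQ_j$. When the coupling succeeds, the left side of (15) is therefore at most
$$\max_l\sum_j|\omega_j|\Delta_lQ_j^*+4n^{-3}\sum_j|\omega_j|.$$

For nonnegative numbers, $\sum_ja_j\le\max_ja_j+(\sum_{j\ne j'}a_ja_{j'})^{1/2}$. Apply this with $a_j=|\omega_j|\Delta_lQ_j^*$. For the maximum, use $\Delta_lQ_j^*\le2\|L\eta_j^*\|+n^{-3}$. For the cross terms, $\mathbb E\Delta_lQ_j^*=\mathbb EM_j/J$, so independence gives
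$$\mathbb E\sum_l\sum_{j\ne j'}|\omega_j\omega_{j'}|\,\Delta_lQ_j^*\,\Delta_lQ_{j'}^*\le J(n/J)^2=n^{-2}.$$
This proves (15).

Now apply (14) and (15) to the families $(B_j)$ and $(B_j')$ separately. Since $\mathbb ET_B^2\le|B|^2\phi$ and $p^3\le n$,
$$\sum_{j\le k}\mathbb ET_{B_j'}^2+\mathbb ET_{I_{k+1}}^2\le kq^2\phi+p^2\phi\le CNp^{-1/2}.$$
The starred small blocks are independent and centred, so (9) follows. In the same way, $(\mathrm{Var}\,W_n)^{1/2}\le s_n+C\sqrt Np^{-1/4}$. This is at most $Cs_n$, because $s_n^2\ge kp\phi\ge N/2$.

Symmetrization and the sub-Gaussian maximal inequality over the grid give
$$\mathbb E\Big\|\sum_j\omega_jL\eta^*_{B_j'}\Big\|+\mathbb E\max_j|\omega_j|\,\|L\eta^*_{B_j'}\|\le C\Big(\log J\sum_j\mathbb ET_{B_j'}^2\Big)^{1/2}.$$
Together with (15) and the bound on $T_{I_{k+1}}$, this proves (10).

If $B$ has at most $r$ occupied windows $w$, then $T_B\le r\max_wT_w$. Hence
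$$T_B^2\mathbf 1_{T_B>r\varepsilon\sigma_n}\le r^2\sum_wT_w^2\mathbf 1_{T_w>\varepsilon\sigma_n}.$$
Since $k\lceil p/\ell\rceil\le2n/\ell$ and $kp^2n^{-6}\le n^{-4}$, Lemma 6.4(i) gives (11). ∎

### 6.2 Proof of Lemma 4.2

We use the fact, familiar from discrepancy theory, that a step function with few jumps cannot be close to a linear function.

Write $\eta,M,T_B$ for the quantities attached to $B=B_1$. Let $F_n^0$ and $\eta^0$ be the versions of $F_n$ and $\eta$ with $h_H=0$. As a function of $t=F_n^0(y)$, $\eta^0$ is linear with slope $-M$ on each of at most $T_B+1$ intervals. Their lengths $a_i$ sum to 1. If $T_B\ge1$, it follows that
$$\int|\eta^0|\,dF_n^0\ge\frac M4\sum_ia_i^2\ge\frac M{8T_B}.$$

If $h_H>0$, then $F_n^0$ has a bounded density by (A5). So $\int|H((y-v)/h_H)-\mathbf 1_{v\le y}|\,dF_n^0(y)\le Ch_H$ for every $v$. Averaging over $v$ gives the same bound for $F_n-F_n^0$. Hence $\int|\eta-\eta^0|\,dF_n^0\le CMh_H$.

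Let $\Omega=\{1\le T_B\le r\ell\}$. Since $\ell h_H\to0$, we have $\int|\eta|\,dF_n^0\ge M/(16T_B)$ on $\Omega$. By the Cauchy–Schwarz inequality,
$$256\sup_y\mathbb E\eta(y)^2\ge\mathbb E\Big[\frac{M^2}{T_B^2}\mathbf 1_\Omega\Big]\ge\frac{(\mathbb E[M\mathbf 1_\Omega])^2}{\mathbb E[T_B^2\mathbf 1_\Omega]}.$$
By (A2) and Lemma 6.4(i), $\mathbb E[M\mathbf 1_\Omega]\ge(p-q)\mathbb EK_1-pn^{-6}\ge cp\phi$. The denominator is at most $r\ell p\phi$. Multiplying by $k$ gives the result. ∎

### 6.3 Proof of Lemma 4.3

For $z\in\mathcal C$, $m\ge m(z)$ and $s\le t$,
$$\|z\|\le m,\qquad|z(t)-z(s)|\le z(t)-z(s)+2m(t-s),\qquad\|z\|^3\le3m\int_0^1z^2.\tag{16}$$
The first two inequalities hold because $z(t)+mt$ is nondecreasing and $z(0)=z(1)=0$. For the third, suppose that $z(t_0)=\|z\|>0$. Then $z(t)\ge\|z\|-m(t-t_0)$ on $[t_0,t_0+\|z\|/m]$, and this interval lies in $[0,1]$. Integrate the square. If $z(t_0)=-\|z\|$, argue to the left of $t_0$.

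By (16), $G_\nu$ satisfies the hypothesis of Lemma 6.2 with
$$A_\nu(t)=2\int m(z)\big(z(t)+2m(z)t\big)d\nu,\qquad\text{so that}\qquad\mathbb E\|G_\nu\|\le C\Big(\int m^2d\nu\Big)^{1/2}.\tag{17}$$
Splitting $\nu$ into pieces splits each of the three processes into independent summands. By (4), the pieces can be treated separately.

*Step 1: the piece $\{m>\delta\}$.* On this piece, $\int\|z\|\,d\nu\le\Lambda/\delta$. Its contributions to $\Pi_\nu$, to $G_{\mathcal N}$ and to the maximum have mean norm at most $2\Lambda/\delta$. By (17), its contribution to $G_\nu$ has mean norm at most $C\sqrt\Lambda\le C(\delta+\Lambda/\delta)$.

From now on, assume that $m\le\delta$ holds $\nu$-almost everywhere. Then (16) gives
$$\int\|z\|^3d\nu\le6\delta.$$
In particular $\mathbb E\sum_i(1+|e_i|)^4\|z_i\|^4\le C\delta^2$, so the maximum in the lemma has mean at most $C\delta^{1/2}$.

*Step 2: a grid for each size of jump.* Fix $u=\delta2^{-j}$ with $j\ge0$. Let $\mu$ be the restriction of $\nu$ to $\{u/2<\|z\|\le u\}$, and let $\mathcal M=\sum_i\delta_{z_i}$ be the corresponding Poisson process. The last display gives $\mu(\mathcal C)\le48u^{-3}$.

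The function $A(t)=t+\int(z(t)+2t)\,d\mu$ is continuous and increasing, with $A(0)=0$ and $A(1)\le97u^{-3}$. Cut $[0,1]$ into $P\le98u^{-4}$ intervals $[t_{l-1},t_l]$, on each of which $A$ increases by at most $u$. Put
$$V_l(z)=z(t_l)-z(t_{l-1})+2(t_l-t_{l-1}).$$
By (16), $V_l(z)$ bounds the oscillation of $z$ on the $l$-th interval. Also, $0\le V_l\le4u$ and $\int V_l\,d\mu\le u$.

For $0\le s\le4$, convexity gives $\mathbb E\exp(s(1+|e_1|))-1\le Cs$. The exponential formula for Poisson processes then yields
$$\mathbb E\exp\Big(u^{-1}\sum_i(1+|e_i|)V_l(z_i)\Big)\le C.$$
By Jensen's inequality,
$$\mathbb E\max_l\sum_i(1+|e_i|)V_l(z_i)\le Cu\log(2P).$$
So replacing $\Pi_\mu$ and $G_{\mathcal M}$ by step functions, with their values at $t_1,\dots,t_P$, costs at most $Cu\log(2P)$ in mean norm. The same holds for $G_\mu$ by Lemma 6.2, since $\mathbb E(G_\mu(t)-G_\mu(s))^2\le2u|A(t)-A(s)|$.

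A band functional of such a step function is a band functional on $\mathbb R^P$. In Step 3 we regard all the processes as vectors in $\mathbb R^P$.

*Step 3: comparison on this grid.* Take $f$ from Lemma 6.3 with $\beta=u^{-1/3}$, so that $\beta u\le1$. Let $U_s=\Pi_{s\mu}+G_{(1-s)\mu}$, with independent summands. Then
$$\frac d{ds}\mathbb Ef(U_s)=\mathbb E\int\Big(f(U_s+z)-f(U_s)-Df(U_s)z-\tfrac12D^2f(U_s)[z,z]\Big)d\mu(z).$$
By Taylor's formula, the absolute value of this derivative is at most
$$C\beta^2\,\mathbb E\sum_l\pi_l(U_s)\int|z(t_l)|^3d\mu\le C\beta^2u.$$
Adding the errors from smoothing and from Step 2 gives $\rho(\Pi_\mu,G_\mu)\le Cu^{1/3}\log(2P)$.

The covariances of $G_{\mathcal M}$ and $G_\mu$ differ by $\Delta_{ll'}=\int z(t_l)z(t_{l'})\,d(\mathcal M-\mu)$. Since $e^v-1-v\le v^2$ for $|v|\le1$,
$$\mathbb E\exp(\pm\Delta_{ll'}/u)\le\exp\int z(t_l)^2d\mu\le e^2.$$
Thus $\mathbb E\max_{l,l'}|\Delta_{ll'}|\le Cu\log(2P)$. Lemma 6.3 and Step 2 give $\mathbb E\rho(G_{\mathcal M},G_\mu)\le Cu^{1/2}\log(2P)$.

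*Step 4: summation.* As $P\le98u^{-4}$, both bounds of Step 3 are at most $Cu^{1/4}$. Their sum over $j$ is at most $C\delta^{1/4}$. The piece $\{\|z\|\le\delta2^{-j}\}$ has a vanishing contribution as $j\to\infty$, because $\nu$ is finite and $\mathcal C$ has finite dimension. ∎

### 6.4 Proof of Lemma 4.4

By (9) and (5), $\sigma_n^2\le2s_n^2$. By (11),
$$s_n^2\le r\varepsilon\sigma_nN+4r^2s_n^2\Lambda_n(\varepsilon)+n^{-4}.$$
With (7), this gives $s_n^2=o(\sigma_nN)$. Hence $s_n=o(N)$ and $\sigma_n=o(N)$. The first claim follows from $\mathrm{Var}\,W_n\le Cs_n^2$ and $\mathbb EW_n\ge cN$.

Let $P=\lceil N/\sigma_n\rceil$, and choose $-\infty=y_0'<\dots<y_P'=\infty$ with $F_n(y_l')=l/P$. Since $S_n+W_nF_n$ is nondecreasing, $\|S_n\|\le\max_l|S_n(y_l')|+W_n/P$. Therefore
$$\mathbb E\|S_n\|\le\sigma_n\sqrt P+\sigma_n\le C\sqrt{\sigma_nN}.$$
Multiply by $s_n/N=o(\sqrt{\sigma_n/N})$ to obtain the second claim. ∎

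### 6.5 Proof of Corollary 4.1

Let $v_n=n\mathbb EK_1^2$, so that $cN\le v_n\le N$. If $V$ has distribution function $H$, then
$$\mathbb E\big[\,|H_1(y)-\mathbf 1_{Y_1\le y}|\ \big|\ X_1=u\big]\le\mathbb E|F^u(y-h_HV)-F^u(y)|.$$
The right side tends to 0, uniformly in $y$ and in $u$ with $d(x,u)\le h_K$. Hence $\|F_n-F^x\|\to0$, and $n\mathbb E[\xi_1(y)\xi_1(y')]/v_n$ converges uniformly to the covariance of $\mathbb B\circ F^x$.

For $B=B_1$, Lemma 6.4(i) gives
$$k\,\mathbb E\big[T_B^2\mathbf 1_{T_B\ge2}\big]\le4n\sum_{s<p}\psi_s\le4n\big(r\ell\sup_s\psi_s+p\phi^2+pn^{-6}\big)=o(N).\tag{18}$$
On $\{T_B\le1\}$ we have $\eta_B(y)\eta_B(y')=\sum_{i\in B}\xi_i(y)\xi_i(y')$. By (18) and (9), the covariance of $S_n/\sqrt{v_n}$ therefore has the same uniform limit. Thus $\sigma_n^2\sim v_n/4$, and (5) holds. Condition (7) holds because $\sigma_n\to\infty$ and $\mathbb E[T^2\mathbf 1_{T\ge2}]\le2\ell^2\sup_s\psi_s=o(\ell\phi)$.

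Split the measure $\nu$ of Section 4 as $\nu'+\nu''$, according to whether $T_B=1$ or $T_B\ge2$. By (17) and (18), $\mathbb E\|G_{\nu''}\|\to0$. By (3) for $L\xi_1$, we have $\mathbb E(G_{\nu'}(t)-G_{\nu'}(s))^2\le C|t-s|$. So $G_\nu$ is tight in $C[0,1]$, and it converges in law to $2\mathbb B$. By (12), $\rho(S_n/\sigma_n,2\mathbb B\circ F^x)\to0$.

To deduce weak convergence, let $O\subset\ell^\infty(\mathbb R)$ be open. The limit has separable support. Up to a null set, $O$ is therefore a countable union of open balls contained in $O$ whose spheres are null. A finite intersection of these balls has the form $\{\Psi<0\}$, with $\{\Psi=0\}$ null, so its probability converges. Inclusion–exclusion gives the portmanteau inequality for $O$. Finally, Lemma 4.4 lets us replace $W_n$ by $n\mathbb EK_1$. ∎

### 6.6 Proof of Theorem 4.2

*Construction.* Choose $n_1<n_2<\cdots$ along which $N\le C\ell^3$ in case (i), and $N\le C\ell^2$ in case (ii). Write $\phi_s$ and $N_s$ for the values at $n_s$. Put
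$$m_s=2\lceil N_s^{1/3}\rceil\ \text{ in case (i)},\qquad m_s=2\lceil N_s^{1/2}\rceil\ \text{ in case (ii)}.$$
After thinning, we may assume that $m_s$ is strictly increasing, $m_s\le N_s$, $\phi_s\le n_s^{-1/2}\le1/2$ and $\phi_{s+1}\le n_s^{-4}$. Since $m_s\le C(\log n_s)^{1/\gamma}$, we have $\phi_s\le\exp(-cm_s^\gamma)$. Define $\pi_s$ by
$$(1-\pi_s)^{m_s}=\frac{1-\phi_s}{1-\phi_{s+1}}.$$
Then $\pi_s\le\phi_s$ and $m_s\pi_s\sim\phi_s$.

Independently for all $t\in\mathbb Z$ and $s\ge1$, start a *run* of level $s$ at time $t$ with probability $\pi_s$. It covers the times $t,\dots,t+m_s-1$. It carries its own uniform variable $V$ on $[0,1]$, and it is independently declared *frozen* with probability $m_s/N_s$.

Let $\mathrm{lev}(i)$ be the highest level of a run covering $i$, or 0 if there is none. Then $\mathbb P(\mathrm{lev}(i)\ge s)=\phi_s$, where $\phi_0=1$. Using a fresh variable at each time, draw $U_i$ uniformly on $(\phi_{\mathrm{lev}(i)+1},\phi_{\mathrm{lev}(i)})$. Then $U_i$ is uniform on $[0,1]$. Set $D_i=\phi_x^{-1}(U_i)$, with $\phi_x^{-1}$ the quantile function. For $n=n_s$, the events $\{D_i\le h_K\}$ and $\{\mathrm{lev}(i)\ge s\}$ coincide.

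If $\mathrm{lev}(i)=0$, let $Y_i$ be a fresh uniform variable. Otherwise, consider the most recently started run of level $s=\mathrm{lev}(i)$ that covers $i$, and let $t$ be its starting time.

- If the run is frozen, put $Y_i=V$.
- If it is not frozen, in case (i), put $Y_i=V+(i-t)/m_s$ modulo 1.
- If it is not frozen, in case (ii), let $Y_i$ be a fresh uniform variable.

The sequence $(D_i,Y_i)$ is stationary. Let $\mathcal G$ be the $\sigma$-field generated by the positions and levels of the runs, their frozen status and the $U_i$. Given $\mathcal G$, each $Y_i$ is uniform. So $Y_i$ is independent of $D_i$, and (A1) holds.

*Quasi-association.* Let $\mathcal I_t$ collect the independent variables drawn at time $t$. Let $R_t$ be the greatest length of a run started at $t$, or 1 if there is none. Replace $\mathcal I_t$ by an independent copy, with corresponding length $R_t'$. This changes $(D_i,Y_i)$ only if $0\le i-t<R_t\vee R_t'$, and then by at most 2 in $\ell^1$ norm.

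Let $f$ be a Lipschitz function of $(D_i,Y_i)_{i\in I}$. As in the Efron–Stein argument, its $t$-th martingale difference for the filtration of $(\mathcal I_t)$ is bounded in absolute value by
$$2\,\mathrm{Lip}(f)\sum_{i\in I}a_{i,t},\qquad a_{i,t}=\mathbb P(0\le i-t<R_t\vee R_t'\mid\mathcal I_t).$$
For $i<j$, we have $\sum_t\mathbb E[a_{i,t}a_{j,t}]\le\sum_{t\le i}\mathbb Ea_{j,t}\le2\sum_{v\ge j-i}\mathbb P(R_0>v)$. Let $g$ be a second such function, on a set $I'$ disjoint from $I$. Orthogonality of the martingale differences gives
$$|\mathrm{Cov}(f,g)|\le\mathrm{Lip}(f)\mathrm{Lip}(g)\sum_{i\in I,\,j\in I'}b_{|i-j|},\qquad b_l=8\sum_{v\ge l}\mathbb P(R_0>v).\tag{19}$$
For $v\ge1$, $\mathbb P(R_0>v)\le\sum_{s:\,m_s>v}\exp(-cm_s^\gamma)$. Hence $b_l\le C\exp(-\alpha l^\gamma)$ for some $\alpha>0$.

Definition 1.1 requires actual covariances on the right side, so we add two coordinates. Let $(\Gamma_i)$ be an independent stationary centred Gaussian sequence in $\mathbb R^2$ with
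$$\mathrm{Cov}(\Gamma_i,\Gamma_j)=b_{|i-j|}\mathsf A\quad(i\ne j),\qquad\mathsf A=\begin{pmatrix}1&1\\1&-1\end{pmatrix}.$$
It exists if $\mathrm{Var}\,\Gamma_i$ is a large enough multiple of the identity. Put $X_i=(\Gamma_i^1,\Gamma_i^2,D_i,0,\dots)$, and list the coordinates of $Z_i$ in the order $\Gamma_i^1,\Gamma_i^2,D_i,Y_i,0,\dots$. Then $d(0,X_i)=D_i$, and $F_n=F^x$ is the uniform distribution function.

For a Gaussian vector $\Gamma$ with covariance $\Sigma$ and Lipschitz $f,g$,
$$\mathrm{Cov}(f(\Gamma),g(\Gamma))=\int_0^1\mathbb E\big\langle\Sigma\nabla f(\Gamma),\nabla g(\Gamma^{(s)})\big\rangle ds,$$
where $\Gamma^{(s)}$ is a copy of $\Gamma$ with correlation $s$ (Houdré, Pérez-Abreu and Surgailis, 1998). This shows that the first coordinate alone is quasi-associated. Since $|u^{\top}\mathsf Av|\le2$ for $u,v\in[-1,1]^2$, it also shows that $(\Gamma_i)$ satisfies (19) with $2b_l$ in place of $b_l$.

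Decomposing the covariance by conditioning on $\Gamma$, we find that $(Z_i)$ satisfies (19) with $3b_l$. The first two coordinates already contribute $4b_{|i-j|}$ to $\lambda_{i,j}$. Thus $(Z_i)$ is quasi-associated. By (19), $\lambda_{i,j}\le8b_{|i-j|}$, so (A4) holds.

*The limit.* Take $n=n_s$, and write $m=m_s$ and $N=N_s$. Some time in $[1,n]$ has level greater than $s$ with probability at most $n^{-3}$. Call a run of level $s$ that meets $[1,n]$ *damaged* if it leaves $[1,n]$ or meets another run of level $s$. The mean number of damaged runs is $O(m\pi_s+nm\pi_s^2)=O(N^2/n)$, which tends to 0.

The number of runs of level $s$ started in $[1,n]$ is binomial, with mean asymptotic to $N/m\to\infty$. The number of frozen ones is binomial with mean tending to 1, so it converges to the Poisson law with mean 1.

Given $\mathcal G$, different runs contribute independent centred terms to $S_n(y)$. A run of level $s$ contributes at most $m$ in absolute value. In the absence of higher levels, an undamaged unfrozen run contributes at most 1 in case (i). In case (ii), the unfrozen runs contribute at most $N$ to the variance. Therefore
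$$\sigma_n^2\le C(N/m+m^2)\ \text{ in case (i)},\qquad\sigma_n^2\le C(N+m^2)\ \text{ in case (ii)}.$$
In both cases $\sigma_n\le Cm$.

At $y=1/2$, an undamaged frozen run contributes $\pm m/2$ with a fair sign. In case (i), an undamaged unfrozen run contributes 0 almost surely, because $m$ is even. In case (ii), the unfrozen runs contribute $N(1+o_{\mathbb P}(1))$ conditionally independent terms $\pm1/2$, and $m\sim2\sqrt N$. The characteristic function of $2S_n(1/2)/m$ therefore converges to
$$\exp(\cos t-1)\ \text{ in case (i)},\qquad\exp(\cos t-1-t^2/8)\ \text{ in case (ii)}.$$
Neither limit is normal.

By Fatou's lemma, $\liminf\sigma_n/m>0$. Along a further subsequence, $\sigma_n/m$ has a finite positive limit, so $S_n(1/2)/\sigma_n$ has a non-normal limit. Since $z\mapsto z(1/2)$ is a band functional and $G_n(1/2)$ is normal, $\rho_n\not\to0$.

Finally, in case (ii), any two responses are either equal or independent given $\mathcal G$. All covariances between the $\xi_i(1/2)$ are then nonnegative. Hence $\sigma_n^2\ge N/4$ for every $n$. ∎

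### 6.7 Proof of Theorem 5.1

On $\{W_n>0\}$,
$$\widehat S_n=\sum_{j\le k+1}e_j\eta_{I_j}-\frac{S_n}{W_n}\sum_{j\le k+1}e_jM_{I_j}.$$
The last sum is $O_{\mathbb P}(s_n)$. By Lemma 4.4, the second term is therefore $o_{\mathbb P}(\sigma_n)$ in norm.

Use the Poisson coupling of Section 4. By (7) and (11), all three terms in Lemma 4.3 tend to 0. The third term and (10) give
$$\Big\|\widehat S_n/\sigma_n-\sum_{j\le k}e_jz_j^*\Big\|\to0\quad\text{in probability}.$$
Condition on the data and on the auxiliary coupling variables. This gives $\widehat S_n$ the same law as conditioning on the data alone. With probability tending to 1, the conditional law of $\sum_je_jz_j^*$ is that of $G_{\mathcal N}$. The second term in Lemma 4.3, together with (4) and (12), proves the first claim.

Let $c_n(\cdot)$ be the quantile function of $\|G_\nu\|$. There are $\epsilon_n\to0$ such that the law of $\|S_n\|/\sigma_n$ is within Lévy distance $\epsilon_n$ of that of $\|G_\nu\|$ and, with probability tending to 1,
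$$c_n(\vartheta-\epsilon_n)-\epsilon_n\le\widehat c/\sigma_n\le c_n(\vartheta+\epsilon_n)+\epsilon_n.$$
The largest variance of $G_\nu$ tends to 1, so these quantiles stay away from 0. The factors $1\pm\delta$ therefore absorb any fixed multiple of $\epsilon_n$. This gives the two inequalities for $P_n$.

Suppose now that $\Lambda_n(0)=O(1)$. By (11), $\int m^2d\nu=O(1)$. Reparametrize $G_\nu$ by $(t+A_\nu(t))/(1+A_\nu(1))$, with $A_\nu$ from (17). This leaves its norm unchanged and bounds the variances of its increments by $C|t-s|$, so it is tight in $C[0,1]$.

Every subsequential limit is a nonzero centred Gaussian element of $C[0,1]$. The norm of such an element has a continuous distribution function (Tsirel'son, 1975). The shifts by $\epsilon_n$ then have a vanishing effect, and $P_n(0)\to\vartheta$. ∎

## 7. Conclusion

Under (A1)–(A5) with exponentially decaying covariances, the centred kernel estimate of the conditional distribution function is asymptotically Gaussian in band distance once $n\phi_x(h_K)/\log^3n\to\infty$. No joint small ball condition is needed, and no weaker bandwidth condition suffices for the whole class. The third power arises because a cluster may contain about $\log n$ observations, while cancellation inside clusters can reduce the standard deviation of $S_n$ to about $(n\phi_x(h_K)/\log n)^{1/2}$, but no further. We do not claim that the exponents $1/8$ and $1/33$ in the error bound are optimal.
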